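# The Exact Range of Validity of the Szemerédi Density Estimator Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convergence theorem of Imaizumi, Maehara and Yoshida for the minimized Szemerédi density estimator, which asserts an $L^1$ rate of about $1/\sqrt{\log n}$ for every bounded density. The theorem is false as stated, so it has no proof at full strength. We give an explicit bounded density for which the loss is at least of order $1/\log\log n$ on every sample. We then prove a corrected theorem by a short argument that uses no regularity lemma. For a bounded density, the rate $O(1/\sqrt{\log n})$ holds if and only if its $L^1$ modulus of continuity is $O(1/\sqrt{\log(1/t)})$. Under this condition the rate is minimax optimal.

## 1 Introduction

Density estimation asks us to recover a density $f^*$ on $[0,1]^D$ from independent observations

$$X_1,\dots,X_n\sim f^*.$$

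Convergence rates are usually derived from smoothness of $f^*$. Many densities of interest have jumps or sharp peaks, so it is natural to ask how little smoothness suffices.

Imaizumi, Maehara and Yoshida [10] proposed the *minimized Szemerédi density estimator* (M-SDE), a histogram with $K$ classes on each axis chosen by cross-validation. Their main result [10, Theorem 1] assumes only that $f^*$ is bounded, and bounds the $L^1$ loss by

$$O\left(\frac{K^D\log n}{\sqrt n}+\frac1{\sqrt{D\log K}}\right).$$

Our aim was a simpler proof of this result. **That aim cannot be met at full strength, because the result is false.** The second term is attributed to the weak regularity lemma, which controls the cut norm and not the $L^1$ norm. The resulting rate also conflicts with the slow-convergence theorems of Devroye [5] and Birgé [3]. We therefore determine exactly when the bound holds, and give an elementary proof in that case.

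Our contributions are as follows.

- We give an explicit counterexample to the bound, valid even when the constants depend on $f^*$. Passing to the cut norm does not repair the statement.
- We prove an oracle inequality for the unmodified M-SDE and every density, using only Hoeffding's inequality and the triangle inequality.
- We characterize the bounded densities that satisfy the claimed bound, after a necessary correction of its failure probability. We also prove minimax optimality on the resulting classes.

## 2 Preliminaries

### 2.1 Notations

Write $I=[0,1]$, $\lambda$ for Lebesgue measure, and $\|\cdot\|_1$ for the norm of $L^1(I^D)$. An *$N$-step function* is a function constant on the cells of a product $\mathcal P_1\times\dots\times\mathcal P_D$, where each $\mathcal P_d$ partitions $I$ into at most $N$ measurable sets. If these sets can be taken to be intervals, we call it an *$N$-grid function*.

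For a finite partition $\mathcal S$ of $I^D$, let $f_{\mathcal S}$ be obtained by averaging $f$ over each cell. The map $f\mapsto f_{\mathcal S}$ is a linear contraction of $L^1$. Hence, if $g$ is constant on the cells of $\mathcal S$,

$$\|f-f_{\mathcal S}\|_1\le\|f-g\|_1+\|(g-f)_{\mathcal S}\|_1\le2\|f-g\|_1.\tag{1}$$

### 2.2 Density Estimation Problem

We measure the loss of an estimator $\widehat f$ by $\|\widehat f-f^*\|_1$. To measure regularity, extend $f$ by zero outside $I^D$ and put

$$\omega(f,t):=\max_{1\le d\le D}\ \sup_{0\le s\le t}\int_{\mathbb R^D}|f(x+se_d)-f(x)|\,dx,$$

where $e_d$ is the $d$-th unit vector. The triangle inequality gives $\omega(f,t)\le2\|f\|_1$, and $\omega(f,kt)\le k\,\omega(f,t)$ for positive integers $k$. We also write

$$\rho(t):=\frac1{\sqrt{\log(e/t)}},\qquad 0<t\le1.$$

### 2.3 Szemerédi Partitions

The *cut norm* is

$$\|u\|_\square:=\sup_{T_1,\dots,T_D\subseteq I}\left|\int_{T_1\times\dots\times T_D}u\,d\lambda\right|\le\|u\|_1,$$

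where the sets $T_d$ are measurable. For bounded $f$ on $I^2$, the weak regularity lemma [8, 14] supplies a product partition $\mathcal S$ with at most $K$ parts per axis and $\|f-f_{\mathcal S}\|_\square=O(1/\sqrt{\log K})$. Such partitions are called Szemerédi partitions in [10]. They motivate the estimator, but none of our proofs uses them.

## 3 Szemerédi Density Estimators

### 3.1 Minimized Szemerédi Density Estimator (M-SDE)

We recall the construction of [10]. Fix integers $z,\kappa\ge2$. Let $K\ge2$, $n\ge\kappa$ and $M=zK$. Draw $M$ independent uniform *sites* in $I$, independently of the data. Their Voronoi intervals partition $I$, and the $D$-fold product of this partition is the *grid* $\mathcal G$.

Call $\mathcal S=\mathcal P_1\times\dots\times\mathcal P_D$ *admissible* if each $\mathcal P_d$ groups the $M$ intervals into $K$ classes of $z$ intervals each. For a subsample $\mathcal D$, the histogram $h_{\mathcal S,\mathcal D}$ takes on each cell $S$ the value

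$$\frac{\#\{i\in\mathcal D:X_i\in S\}}{|\mathcal D|\,\lambda(S)}.$$

Split the indices, independently of the data, into folds $\mathcal D_1^v,\dots,\mathcal D_\kappa^v$ of size at least $\lfloor n/\kappa\rfloor$. Let $\mathcal D_j^t$ be the complement of $\mathcal D_j^v$. Choose an admissible $\widehat{\mathcal S}$ minimizing

$$\mathrm{CV}(\mathcal S):=\frac1\kappa\sum_{j=1}^\kappa\big\|h_{\mathcal G,\mathcal D_j^v}-h_{\mathcal S,\mathcal D_j^t}\big\|_1.$$

The M-SDE $\widehat f^M$ is the histogram of the full sample on $\widehat{\mathcal S}$. It is both a $K$-step function and an $M$-grid function.

### 3.2 Voronoi Szemerédi Density Estimator (V-SDE)

The second estimator of [10] is defined for symmetric densities on $I^2$ and groups the same intervals by a different rule. We need only the fact that it is also an $M$-grid function.

## 4 Convergence Analysis

Theorem 1 of [10] asserts that for every bounded density $f^*$, every $K$ and all sufficiently large $n$,

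$$\|\widehat f^M-f^*\|_1\le C\left(\frac{K^D\log n}{\sqrt n}+\frac1{\sqrt{D\log K}}\right)\tag{2}$$

with probability $1-O((nM)^{-2})$. We allow $C$ to depend on $f^*,D,z,\kappa$, but not on $K$ or $n$. Dependence on $K$ would make (2) vacuous, since the loss is at most $2$.

For $K=K_n=\Theta\big(n^{1/(2D)}(\log n)^{-3/(2D)}\big)$, the bound becomes

$$\|\widehat f^M-f^*\|_1\le\frac{C'}{\sqrt{\log n}}.\tag{3}$$

This is [10, Corollary 1], which is stated there up to a $\log\log n$ factor.

We first refute these assertions and then correct them. Complete proofs are in the supplementary material that follows the references.

### 4.1 Failure of the Rate for Bounded Densities

Let $b_i(y)$ be the $i$-th binary digit of $y\in I$. Define

$$W_m(x):=\begin{cases}(-1)^{b_{m+1}(x_1)},&D=1,\\[2pt](-1)^{b_{m+1}(x_1)+\sum_{i\le m}b_i(x_1)b_i(x_2)},&D\ge2,\end{cases}$$

and set

$$p_D:=1+\sum_{j\ge1}2^{-j-1}W_{m_j},\qquad m_j:=2^{2^j}.$$

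**Theorem 1.** *The function $p_D$ is a density with values in $[1/2,3/2]$. Let $N\ge2$. Let $g$ be an $N$-grid function if $D=1$, or any $N$-step function if $D\ge2$. Then*

$$\|p_D-g\|_1\ge\varepsilon(N):=\frac1{4\log_2(4\log_2N)}-\frac2N.$$

For large $N$, $\varepsilon(N)$ has order $1/\log\log N$. The obstruction is in the approximation error, so it applies to every sample and every way of choosing the partition.

**Corollary 1.**

1. *If $D\ge2$ and $f^*=p_D$, then $\|\widehat f^M-f^*\|_1\ge\varepsilon(K)$ always, however large $z$ is.*
2. *If $D\ge1$ and $f^*(x)=\prod_dp_1(x_d)$, then $\|g-f^*\|_\square\ge\varepsilon(N)/2$ for every $N$-grid function $g$ with $N\ge2$.*

*In both cases, for every $C$, every sufficiently large $K$ and all sufficiently large $n$, inequality (2) holds with probability zero. Lemma 1, Corollary 1, and Theorems 2 and 3 of [10] are also false.*

The failure probability attached to (2) has a separate defect: more data cannot make a bad grid less likely.

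**Proposition 1.** *Let $f^*$ be any density other than the uniform one, and let $C>0$. For every sufficiently large $K$, the probability that (2) fails stays bounded away from zero as $n\to\infty$.*

A correct theorem therefore needs both a condition on $f^*$ and a term in the failure probability that does not vanish with $n$.

### 4.2 Convergence Rate of the M-SDE

Define the approximation error and the estimation error by

$$A:=\min_{\mathcal S\text{ admissible}}\|f^*-f^*_{\mathcal S}\|_1,\qquad\Delta:=\sqrt{\frac{4\kappa\big(M^D\log2+\log(\kappa n^2M^2)\big)}n}.$$

**Theorem 2.** *For every density $f^*$, conditionally on the grid, with probability at least $1-(nM)^{-2}$,*

$$A/2\le\|\widehat f^M-f^*\|_1\le3A+5\Delta.$$

Here $\Delta=O\big(\sqrt{(K^D+\log n)/n}\big)$, which improves on the first term of (2). To control $A$, we use versions of the classical direct and inverse inequalities of approximation theory [4].

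**Lemma 1.** *Let $f\in L^1(I^D)$ and $t>0$.*

1. *If $\mathcal S$ is a product of partitions into intervals of length at most $t$, then $\|f-f_{\mathcal S}\|_1\le3D\,\omega(f,t)$.*
2. *If $0\le f\le B$ and $g$ is an $N$-grid function, then $\omega(f,t)\le2\|f-g\|_1+B(N+1)t$.*

Together these give the corrected form of the main theorem of [10].

**Theorem 3.** *For a bounded density $f^*$, the following are equivalent.*

- *(a) There is $L$ such that $\omega(f^*,t)\le L\rho(t)$ for all $t\in(0,1]$.*
- *(b) There is $C$ such that, for all $K\ge2$ and $n\ge\kappa$, inequality (2) holds with probability at least $1-(nM)^{-2}-\sqrt Me^{-\sqrt M}$.*
- *(c) There is $C'$ such that, for $K=K_n$, inequality (3) holds with probability $1-O((nM)^{-2})$.*

*Condition (a) remains necessary if (b) or (c) is weakened to require only positive probability for all sufficiently large $n$. The implications from (a) do not need boundedness, and their constants depend on $f^*$ only through $L$.*

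Thus, under (a), the rate in [10, Corollary 1] holds with its original probability and without a $\log\log n$ factor. No other bounded density satisfies (3), even with positive probability for all large $n$.

### 4.3 Minimax Optimality

Let $\mathcal F$ be the class of densities on $I^D$ bounded by $2$. Let $\mathcal F_L$ consist of those that satisfy (a) with constant $L$.

**Theorem 4.** *For every $n$, every $L\ge4$ and every possibly randomized estimator $\widehat f$,*

$$\sup_{f\in\mathcal F}\mathrm E_f\|\widehat f-f\|_1\ge\frac12,\qquad\sup_{f\in\mathcal F_L}\mathrm E_f\|\widehat f-f\|_1\ge\frac1{2\sqrt{\log(4en)}}.$$

*The M-SDE with $K=K_n$ has risk $O(1/\sqrt{\log n})$ uniformly over $\mathcal F_L$.*

### 4.4 Discussions

The two parts of Corollary 1 identify two different obstacles. The first is the change of norm. The explanation following [10, Theorem 1] bounds an $L^1$ approximation error by the weak regularity lemma, and part 1 shows that no choice of measurable classes gives such a bound when $D\ge2$. The second is the grid. Part 2 shows that unions of $M$ intervals need not give the regularity bound even in the cut norm.

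Condition (a) is nevertheless mild. It allows discontinuities and holds whenever $\omega(f^*,t)=O(t^s)$ for some $s>0$. In particular, it covers the Gaussian, cylinder and pyramid densities in the experiments of [10].

## 5 Comparison with Related Work

We separate the earlier ideas we use from what is specific to the M-SDE.

The impossibility of a universal rate is classical. Devroye [5] showed that, for any sequence of estimators and any prescribed rate, some bounded density has $L^1$ risk that is not of that order. Birgé [3] and Devroye [6] give stronger forms. These results already rule out [10, Corollary 1], and we claim no novelty for the phenomenon. Theorem 1 supplies an explicit density and a deterministic bound that also refutes the statement for fixed $K$.

The gap between the cut norm and the $L^1$ norm is well known in graph limit theory. See Janson [11] for examples from Hadamard matrices, and Klopp and Verzelen [13] for the consequences in graphon estimation. Our counterexample combines Lindsey's lemma for Hadamard matrices with a lacunary sum, a standard device for producing slow approximation.

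The proof of Theorem 2 is a minimum-distance comparison in the tradition of Yatracos [15] and Devroye and Lugosi [7]. Its concentration step is the usual proof of the Bretagnolle–Huber–Carol multinomial inequality. Theorem 3 is a *maxiset* result in the sense of Kerkyacharian and Picard [12]. Autin et al. [2] describe the maxisets of model selection procedures by approximation spaces, and we follow the same principle. Theorem 4 uses Assouad's hypercube method [1]. We know of no earlier correction of [10] or characterization of this kind for the M-SDE.

Table 1 summarizes the comparison.

| Class of densities | Asserted in [10] | Proved here |
|---|---|---|
| Arbitrary | No assertion | Loss between $A/2$ and $3A+5\Delta$ |
| Bounded | Rate $\widetilde O(1/\sqrt{\log n})$ | Loss can be $\Omega(1/\log\log n)$ |
| Bounded, with (a) | Rate $\widetilde O(1/\sqrt{\log n})$ | Rate $O(1/\sqrt{\log n})$, minimax optimal |

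Table 1: Guarantees for the M-SDE.

## 6 Conclusion

The convergence theorem for the M-SDE fails for general bounded densities. Its rate holds exactly when the $L^1$ modulus of continuity decays like $1/\sqrt{\log(1/t)}$ or faster. In that case the proof needs only a concentration bound on the fine grid and a comparison with the partition into consecutive intervals. We have not proved corrected upper bounds for the V-SDE or for the data-driven choice of $K$ in [10].

## Supplementary Material

Beyond elementary analysis, we use only Hoeffding's inequality [9]: if $\widehat p$ is the mean of $m$ independent Bernoulli($p$) variables and $s>0$, then $\mathrm P(\widehat p-p>s)\le e^{-2ms^2}$.

### A Proofs for Section 4.1

**Proof of Theorem 1.** Under $\lambda$, the binary digits are independent fair bits. Flipping $b_{m+1}(x_1)$ negates $W_m$ and fixes $W_{m'}$ for $m'<m$. Thus the $W_m$ have mean zero and are orthonormal. Since $\sum_{j\ge1}2^{-j-1}=1/2$, the function $p_D$ is a density with values in $[1/2,3/2]$, and $\int p_DW_{m_j}=2^{-j-1}$.

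Clipping $g$ to $[0,2]$ does not increase $\|p_D-g\|_1$, so assume $0\le g\le2$. We claim that

$$\left|\int gW_m\right|\le2N\,2^{-m/2}.\tag{4}$$

For $D=1$, the function $W_m$ has period $2^{-m}$ and mean zero. Its integral over any interval is therefore at most $2^{-m}$ in absolute value, and (4) follows.

For $D\ge2$, fix $x_3,\dots,x_D$. The functions

$$w_c(y):=(-1)^{b_{m+1}(y)+\sum_{i\le m}c_ib_i(y)},\qquad c\in\{0,1\}^m,$$

are orthonormal in $L^2(I)$. For each $c$, we have $W_m(\cdot,x_2)=w_c$ for $x_2$ in an interval of length $2^{-m}$. The Cauchy–Schwarz and Bessel inequalities give, for measurable $U,V\subseteq I$,

$$\left|\int_{U\times V}W_m\right|^2\le\lambda(V)\,2^{-m}\sum_c\left(\int_Uw_c\right)^2\le2^{-m}\lambda(U)\lambda(V).$$

Take square roots and sum over the cells of $g$, using $\sum_{U\in\mathcal P_d}\sqrt{\lambda(U)}\le\sqrt N$. Integrating over the remaining coordinates proves (4).

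Let $j$ be least with $m_j\ge4\log_2N$. Since $m_0=2$, we have $j\ge1$, and minimality gives $2^{j-1}<\log_2(4\log_2N)$. As $|W_{m_j}|=1$,

$$\|p_D-g\|_1\ge\int(p_D-g)W_{m_j}\ge2^{-j-1}-\frac2N\ge\varepsilon(N).\qquad\blacksquare$$

**Proof of Corollary 1.** Part 1 is Theorem 1 with $N=K$.

For part 2, integrate out $x_2,\dots,x_D$. This turns $f^*$ into $p_1$, and $g$ into an $N$-grid function $g_1$ on $I$. Take $T_2=\dots=T_D=I$. One of the choices $T_1=\{p_1>g_1\}$ and $T_1=\{p_1<g_1\}$ gives

$$\|f^*-g\|_\square\ge\tfrac12\|p_1-g_1\|_1\ge\tfrac12\varepsilon(N).$$

Given $C$, both $\varepsilon(K)$ and $\varepsilon(zK)/2$ exceed $2C/\sqrt{D\log K}$ for large $K$. For each such $K$, the first term of (2) tends to zero. Hence (2) fails on every sample once $n$ is large.

For the remaining assertions, use the density in part 2, which is bounded and symmetric. Lemma 1 of [10] asserts that an $M$-grid function approximates it within $O(1/\sqrt{\log M})$ in the cut norm. This contradicts part 2.

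Corollary 1 and Theorems 2 and 3 of [10] each assert a loss of $O((\log n)^{-1/8})$ or better. It suffices to check that their estimators are $zn$-grid functions for large $n$, because their loss is then at least $\varepsilon(zn)/2=\Omega(1/\log\log n)$. This is clear when $K=K_n$.

The selection rule in [10, Theorem 2] takes the least $K\le K_{\max}$ whose estimator is within $\tau n^{-1/2}\ell^D\log n$ of the estimator of size $\ell$ for every $K<\ell\le K_{\max}$. Here $\tau>4$. For $\ell>n\ge2$ this threshold exceeds $2$, the largest possible distance between densities. So the selected $K$ is at most $n$. $\blacksquare$

**Proof of Proposition 1.** For some $\eta\in(0,1)$, the density $f^*$ is not almost everywhere constant on $Q=(\eta,1]^D$. Hence $\gamma:=\inf_{c\in\mathbb R}\int_Q|f^*-c|>0$.

With probability $\eta^M$, all sites lie in $[0,\eta]$. Then $(\eta,1]$ lies in a single Voronoi interval, so $\widehat f^M$ is constant on $Q$ and its loss is at least $\gamma$. If $C/\sqrt{D\log K}<\gamma$, inequality (2) therefore fails with probability at least $\eta^M$ for all large $n$. $\blacksquare$

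### B Proofs for Section 4.2

In this section we write $f=f^*$.

**Proof of Theorem 2.** The lower bound is (1) with $g=\widehat f^M$.

For a fold $\mathcal D$, the distance $\|h_{\mathcal G,\mathcal D}-f_{\mathcal G}\|_1$ is twice the largest excess of empirical over true probability among the $2^{M^D}$ unions of grid cells. Each fold has at least $n/(2\kappa)$ points. By Hoeffding's inequality, this distance is at most $\Delta$ for all folds, except with probability at most

$$\kappa\,2^{M^D}e^{-n\Delta^2/(4\kappa)}=(nM)^{-2}.$$

Assume that this exceptional event does not occur. The histogram of a union of folds is a convex combination of fold histograms, and averaging is a contraction. Hence

$$\|h_{\mathcal S,\mathcal D}-f_{\mathcal S}\|_1=\|(h_{\mathcal G,\mathcal D}-f_{\mathcal G})_{\mathcal S}\|_1\le\Delta$$

for every nonempty union of folds $\mathcal D$ and every admissible $\mathcal S$ simultaneously. It follows that

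$$\big|\mathrm{CV}(\mathcal S)-\|f_{\mathcal G}-f_{\mathcal S}\|_1\big|\le2\Delta.$$

Let $\mathcal S$ attain $A$. Since $\mathrm{CV}(\widehat{\mathcal S})\le\mathrm{CV}(\mathcal S)$,

$$\begin{aligned}\|\widehat f^M-f\|_1&\le\Delta+\|f_{\widehat{\mathcal S}}-f_{\mathcal G}\|_1+\|f_{\mathcal G}-f\|_1\\&\le5\Delta+\|f_{\mathcal S}-f_{\mathcal G}\|_1+\|f_{\mathcal G}-f\|_1.\end{aligned}$$

The middle term equals $\|(f_{\mathcal S}-f)_{\mathcal G}\|_1\le A$. The last term is at most $2A$, by (1) applied to $\mathcal G$ with $g=f_{\mathcal S}$. $\blacksquare$

**Proof of Lemma 1.** For part 1, let $E_d$ average the $d$-th coordinate over the intervals of $\mathcal P_d$. Put

$$v(x):=\frac1t\int_0^tf(x+se_d)\,ds,$$

so that $\|f-v\|_1\le\omega(f,t)$. On almost every line in direction $e_d$, the function $v$ is absolutely continuous with $\partial_dv(x)=(f(x+te_d)-f(x))/t$. On an interval $J$ of such a line, $v$ differs from its average by at most $\int_J|\partial_dv|$. Therefore

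$$\|v-E_dv\|_1\le t\|\partial_dv\|_1\le\omega(f,t).$$

Since $E_d$ is a contraction, $\|f-E_df\|_1\le2\|f-v\|_1+\|v-E_dv\|_1\le3\omega(f,t)$. Finally $f_{\mathcal S}=E_1\cdots E_Df$, so telescoping gives $\|f-f_{\mathcal S}\|_1\le\sum_d\|f-E_df\|_1\le3D\,\omega(f,t)$.

For part 2, clip $g$ to $[0,B]$, which does not increase $\|f-g\|_1$. Shifting a piecewise constant function on $\mathbb R$ by $s$ changes it in $L^1$ by at most $s$ times the sum of its absolute jumps. On each axis-parallel line, the zero extension of $g$ has at most $N+1$ jumps, each of size at most $B$. So $\omega(g,t)\le B(N+1)t$. Now use $\omega(f,t)\le2\|f-g\|_1+\omega(g,t)$. $\blacksquare$

**Proof of Theorem 3.**

*(a) implies (b).* Divide $I$ into $\ell=\lfloor\sqrt M\rfloor$ equal intervals. Each contains a site, except with probability at most

$$\ell(1-1/\ell)^M\le\sqrt Me^{-\sqrt M}.$$

When each does, every point is within $1/\ell$ of its nearest site, so every Voronoi interval has length at most $2/\ell\le4/\sqrt M$. Group consecutive Voronoi intervals $z$ at a time. The resulting product partition is admissible, and Lemma 1 gives

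$$A\le3D\,\omega(f,4zM^{-1/2})\le12DzL\,\rho(M^{-1/2})\le12DzL\sqrt{2/\log K}.$$

Since $\Delta=O(K^D\log n/\sqrt n)$, Theorem 2 yields (b).

*(b) implies (c).* For $K=K_n$, both terms of (2) are $O(1/\sqrt{\log n})$. Also $M$ grows at least as a positive power of $n$, so $\sqrt Me^{-\sqrt M}=O((nM)^{-2})$.

*Necessity of (a).* Statements (b) and (c) imply their weakened forms. For (b), this is because $M\ge4$ gives $\sqrt Me^{-\sqrt M}\le2e^{-2}$. It remains to derive (a) from either weakened form.

Let $a_N$ be the infimum of $\|f-g\|_1$ over all $N$-grid functions $g$. This sequence is deterministic and nonincreasing, and $\|\widehat f^M-f\|_1\ge a_M$ always.

- The weakened form of (b) gives $a_{zK}\le C/\sqrt{D\log K}$, on letting $n\to\infty$ with $K$ fixed.
- The weakened form of (c) gives $a_n\le a_{zK_n}\le C'/\sqrt{\log n}$ for large $n$.

In either case $a_N=O(1/\sqrt{\log N})$. Apply part 2 of Lemma 1 with $N=\lceil t^{-1/2}\rceil$ and $B$ a bound for $f$. As $t\to0$,

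$$\omega(f,t)\le2a_N+B(N+1)t=O(\rho(t))+O(\sqrt t)=O(\rho(t)).$$

For $t$ bounded away from zero, use $\omega(f,t)\le2$. $\blacksquare$

### C Proof for Section 4.3

**Proof of Theorem 4.** The upper bound follows from Theorem 3, since the loss of the M-SDE never exceeds $2$.

For the lower bounds, cut $I^D$ along the first coordinate into $N=2n$ equal slabs $J_i$. Let $\psi_i$ be $1$ on the left half of $J_i$, $-1$ on its right half, and zero elsewhere. For $0<a\le1$ and $\sigma\in\{-1,1\}^N$, put

$$f_\sigma:=1+a\sum_i\sigma_i\psi_i\in\mathcal F.$$

Suppose that $\sigma$ and $\sigma'$ differ only at $i$. The two sample laws agree on the event that $J_i$ contains no observation, and this event has probability $(1-1/N)^n\ge1/2$. Since $\int_{J_i}|f_\sigma-f_{\sigma'}|=2a/N$, the triangle inequality on that event gives

$$\mathrm E_\sigma\int_{J_i}|\widehat f-f_\sigma|+\mathrm E_{\sigma'}\int_{J_i}|\widehat f-f_{\sigma'}|\ge\frac aN.$$

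Averaging over $\sigma$ and summing over $i$ shows that some $f_\sigma$ has risk at least $a/2$. Taking $a=1$ proves the first bound.

For the second, take $a=\rho(1/(2N))=1/\sqrt{\log(4en)}$. We must check that $f_\sigma\in\mathcal F_4$. The perturbation $a\sum_i\sigma_i\psi_i$ has $L^1$ norm $a$, and its absolute jumps on any axis-parallel line sum to at most $4aN$. The indicator of $I^D$ has modulus at most $2t$. Hence

$$\omega(f_\sigma,t)\le2t+2a\min\{1,2Nt\}.$$

On $(0,1]$, the function $\rho(t)$ increases, $\rho(t)/t$ decreases, and $\rho(1)=1$. It follows that $t\le\rho(t)$ and $a\min\{1,2Nt\}\le\rho(t)$. Thus $\omega(f_\sigma,t)\le4\rho(t)$. $\blacksquare$
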